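# Two-timescales reinforcement learning resulting in efficient play: common interest games with duplicated or finely spaced actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-timescales reinforcement learning algorithm of Leslie and Collins has the same mean dynamics as stochastic fictitious play, and these dynamics do not choose between strict equilibria. We show that the sampling errors in its value estimates do make a choice. We assume that choice is nearly greedy, and that the learning parameters are small constants or decrease very slowly. If a finite game has a single outcome which is best for all, the population settles near that outcome in the long run, however risky it is, provided that each strategy has sufficiently many nearly identical variants. In an arbitrary finite game with many variants, long-run play is confined by a differential inclusion which we call the optimistic response dynamics. Variants are unnecessary if strategies lie on a fine grid, choice includes some uniform exploration, and the common optimum satisfies a regularity condition. This covers smooth partnership games with a unique, nondegenerate, interior maximum. An investment game shows that stochastic fictitious play does not share these properties, and that efficiency can fail with only two actions.

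*Key words:* equilibrium selection, population-level reinforcement learning, two-timescales, stochastic stability, common interest games

## 1 Introduction

A model of learning should say whether play reaches equilibrium, and also which equilibrium it reaches. Leslie and Collins (2002) address the first question for a population which keeps public estimates of action values and shifts slowly towards the actions that look best. Using the theory of Borkar (1997), they show that the population follows the smooth best response dynamics, as it would under stochastic fictitious play (Hofbauer and Sandholm, 2002). When choice is nearly greedy these dynamics have an attractor near every strict equilibrium, so the second question remains. The models of Kandori *et al.* (1993) and Young (1993) suggest that the answer should be risk dominance.

We show that a rich supply of actions leads instead to efficiency. The updates are unchanged, but the learning parameters are constant or decrease too slowly to be square summable, so that rare runs of unrepresentative matches eventually occur. For nearly greedy choice we prove three results.

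1. In any finite game whose strategies have sufficiently many variants, long-run play lies near a set determined by the *optimistic response dynamics* (Theorem 4).
2. If one outcome of that game is strictly best for everybody, this set consists of that outcome alone (Theorem 5).
3. Efficient play is also selected without variants, on a sufficiently fine grid in a continuous game with a regular common optimum, provided that there is some uniform exploration (Theorem 6).

The cause is the separation of timescales itself. Since values are learned quickly, a few lucky matches can inflate an estimate before the population has moved at all. The error then lasts for as long as the action goes unobserved, which is not very improbable if the action is rare. Meanwhile it attracts those who are revising their choice. A succession of rare actions can thus carry the whole population to the efficient outcome. In a finite game the reverse journey is much harder. No other strategy can be made to look as good, so actions in common use must be misjudged.

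### 1.1 Framework

A match has $k$ seats, and seat $s$ is filled from population $i(s)\in\{1,\dots,N\}$. Every population fills at least one seat. The populations have disjoint finite action sets $S^i$, with union $S$. In the match $\omega=(\omega_1,\dots,\omega_k)$, seat $s$ receives reward $u_s(\omega)\in[0,1]$. Seats filled from the same population are symmetric: exchanging their actions exchanges their rewards and leaves the other rewards unchanged.

A population state $\pi$ consists of a probability vector $\pi^i$ on each $S^i$, and seats are filled independently according to $\pi$. We write $r_a(\pi)$ for the expected reward to action $a$, and $M_a$ for the largest reward that $a$ receives in any match.

The case $N=1$, $k=2$ is the model of Leslie and Collins (2002). When $N=k$ we may instead read $\pi^i$ as the mixed strategy of an individual who observes only their own action and reward, as in Leslie and Collins (2003).

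Section 2 describes the algorithm and gives three estimates valid in any game. Sections 3 and 4 apply them to duplicated and to finely spaced actions, and Section 5 contains the example.

### 1.2 Related work

Recent analyses of this algorithm give rates of convergence in zero-sum games (Chen *et al.*, 2024). Stochastic stability has been studied for Q-learning in the Prisoner's Dilemma and in Bertrand games, with a fixed learning rate and vanishing exploration (Dolgopolov, 2024; Xu and Zhao, 2024). Martucci *et al.* (2026) show that gradual updating can reshape basins of attraction. Here exploration is fixed and the learning rates are small, so that the value estimates are almost always nearly correct.

The closest idea to ours is due to Robson and Vega-Redondo (1996), in whose finite population a few mutants meet one another by chance and are imitated. Our population is infinite and adjusts slowly, so a lucky match achieves nothing unless its effect is preserved. The persistence of errors about rarely used actions is emphasised by Denrell and March (2001) and Banchio and Mantegazza (2022), and the upward bias of a maximum of noisy estimates by Thrun and Schwartz (1993). Payoff-irrelevant labels also produce efficiency in models of cheap talk (Kim and Sobel, 1995). There players condition on each other's labels, which they cannot do here.

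Efficiency can also be built into a learning rule. The rule of Pradelski and Young (2012) selects efficient pure equilibria in a wider class of games than ours, and Zhang *et al.* (2024) carry such rules over to stochastic games. In response to the coordination failures reported by Claus and Boutilier (1998), explicitly optimistic value updates have been proposed (Lauer and Riedmiller, 2000). Mohammadi *et al.* (2026) obtain payoff dominance from risk-seeking preferences. Our learners have no such feature, and simply average their rewards.

## 2 The two-timescales algorithm in the long run

At step $n$ a match $\omega$ is drawn according to $\pi_n$, and

$$Q_{n+1}=Q_n+\lambda_n\xi_n,\qquad \xi_n(a)=\sum_{s:\,\omega_s=a}\{u_s(\omega)-Q_n(a)\},\tag{1}$$

$$\pi_{n+1}=\pi_n+\mu_n\{\beta(Q_n)-\pi_n\}.\tag{2}$$

Here $Q_0\in[0,1]^S$ and $\pi_0$ are arbitrary, $\lambda_n\in(0,1/k]$ is nonincreasing, and $\mu_n\in(0,1)$. The choice function $\beta$ maps the values of each population to a probability vector on its actions. We assume that

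$$\ell=\inf_{Q\in[0,1]^S}\min_a\beta(Q)(a)>0.$$

We call $\beta$ *$\gamma$-accurate* if, for every $Q$ and $i$, it gives probability at most $\gamma$ to the set of $a\in S^i$ with $Q(a)<\max_{S^i}Q-\gamma$. Boltzmann choice, $\beta(Q)(a)\propto\exp(Q(a)/\tau)$, is $\gamma$-accurate when $\tau\le\gamma/\log(|S|/\gamma)$. From now on $\beta$ is $\gamma$-accurate, with $0<\gamma<1$.

**Definition** The algorithm *selects* a set $\mathcal U$ of population states if there is a $\theta>0$ such that both of the following hold from every initial condition.

(a) If $\lambda_n=\lambda$ and $\mu_n=\mu$ are constant, with $\lambda$ and $\mu/\lambda$ sufficiently small, then $\limsup_n\mathbb P(\pi_n\notin\mathcal U)\le e^{-\theta/\mu}$.

(b) If $\mu_n=\theta/\log n$ for large $n$, while $\lambda_n\to0$ and $\mu_n/\lambda_n\to0$, then almost surely $\pi_n\in\mathcal U$ for all large $n$.

We first restrict the state space. Let $Z$ be the set of $(\pi,Q)$ with $Q\in[0,1]^S$ such that $\pi(a)\ge\ell/2$ and $Q(a)\le M_a+\gamma$ for all $a$. Both updates are convex combinations, so $Z$ is invariant. In cases (a) and (b) it is entered almost surely. Indeed $\sum\mu_n=\infty$ gives the first inequality eventually. The conditional Borel–Cantelli lemma then shows that the $\lambda_n$ have infinite sum over the steps at which $a$ is played, which gives the second.

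Our estimates concern a stretch of the process which starts in $Z$, with its first step relabelled 0. Put $\mu=\mu_0$ and

$$t_n=\sum_{j<n}\mu_j,\qquad n(T)=\min\{n:t_n\ge T\},\qquad \int_0^Tf=\sum_{n<n(T)}\mu_nf_n .$$

Thus step $n$ takes *time* $\mu_n$. The *two-timescales limit* means $\lambda,\mu/\lambda\to0$ in case (a), and that the starting step tends to infinity in case (b). Either way $\mu_n/\mu\to1$, $\lambda_n\to0$ and $\mu/\lambda_n\to0$, uniformly for $n\le n(T)$. The notation $o(\cdot)$ refers to this limit. It is uniform over starting states and sample paths, with the game and $\beta$ held fixed.

Define the errors $e_n=Q_n-r(\pi_n)$, and weight them by how commonly each action is used:

$$\mathcal E_n=\sum_{a\in S}\pi_n(a)e_n(a)^2.$$

It is essential below that the exponent in (4) does not depend on the number of actions.

**Lemma 1** *Fix $T,\delta>0$. For every action $a$ and Lipschitz function $\psi$,*

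$$\max_{n'\le n(T)}\Big|\sum_{n<n'}\psi(e_n(a))\,\xi_n(a)\Big|=o(1/\mu).\tag{3}$$

*Furthermore*

$$\mathbb P\Big(\int_0^T\mathcal E>\delta\Big)\le\exp\Big\{-\frac1\mu\Big(\frac{\delta^2}{2k^2T}-o(1)\Big)\Big\}.\tag{4}$$

*In particular, with probability $1-o(1)$ the steps $n<n(T)$ with $\max_a|e_n(a)|>\gamma$ take total time at most $\gamma$.*

**Proof** Since $|r_a(\pi_{n+1})-r_a(\pi_n)|\le k\mu_n$, we have $e_{n+1}(a)-e_n(a)=\lambda_n\xi_n(a)+O(\mu)$. If $\Psi'=\psi$, it follows that

$$\psi(e_n(a))\xi_n(a)=\frac{\Psi(e_{n+1}(a))-\Psi(e_n(a))}{\lambda_n}+O(\lambda_n+\mu/\lambda_n).$$

The remainders sum to $o(1/\mu)$. The errors lie in $[-1,1]$ and $\lambda_n$ is nonincreasing, so summation by parts bounds the sum of the fractions by $O(1/\lambda_{n(T)})=o(1/\mu)$. This proves (3).

Let $\mathbb E_n$ denote expectation given the history before the $n$th match. If $a$ belongs to a population which fills $k_i$ seats, then $\mathbb E_n\xi_n(a)=-k_i\pi_n(a)e_n(a)$. Hence

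$$\mathcal E_n\le D_n-e_n\cdot\xi_n,\qquad\text{where } D_n=e_n\cdot\xi_n-\mathbb E_n(e_n\cdot\xi_n).$$

By (3) with $\psi(e)=e$, we obtain $\sum_{n<n(T)}\mathcal E_n\le\sum_{n<n(T)}D_n+o(1/\mu)$. As $|e_n\cdot\xi_n|\le k$, the Azuma–Hoeffding inequality bounds the probability that the last sum exceeds $x$ by $\exp\{-x^2/(2k^2n(T))\}$. This gives (4).

For the final statement take $\delta=\ell\gamma^3/2$, and note that $\mathcal E_n\ge\ell\gamma^2/2$ at the steps in question. ∎

The next lemma shows that the population can be moved towards actions with high possible rewards at an exponential cost inversely proportional to the number of such actions.

**Lemma 2** *For each $i$ let $v^i$ be a number, and let $B^i\subset S^i$ contain at least $K\ge6$ actions. Suppose that, for every choice of $a^1\in B^1,\dots,a^N\in B^N$ and every $j$, there is a match in which $a^j$ is played and each $a^i$ that is played earns at least $v^i$. Call $a\in S^i$ poor if $M_a<v^i-3\gamma$.*

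*Then, for any $T>0$, with probability at least*

$$\exp\{-(6kT/K+o(1))/\mu\}$$

*the poor actions of each population have mass at most $e^{-T}+\gamma+o(1)$ at step $n(T)$.*

**Proof** Divide $[0,T]$ into $\lceil KT\rceil$ equal stages. At the start of each stage let $a^i$ be an action of least mass in $B^i$. Its mass is at most $1/K$ then, and at most $3/K$ throughout the stage. We prescribe the matches of the stage in two phases.

In the first phase, for $j=1,\dots,N$ in turn, the match provided for $a^j$ occurs $\lceil\log(1/\gamma)/\lambda_{n(T)}\rceil$ times in succession. Each play of $a^i$ multiplies $(v^i-Q(a^i))^+$ by at most $1-\lambda_n$. The phase therefore ends with $Q(a^i)\ge v^i-\gamma$ for every $i$. It has $o(1/\mu)$ steps, each of conditional probability at least $(\ell/2)^k$.

In the second phase, which fills the rest of the stage, none of $a^1,\dots,a^N$ is drawn. Each such step has conditional probability at least $(1-3/K)^k\ge e^{-6k/K}$. Multiplying over all steps gives the stated probability.

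During a second phase $Q(a^i)$ does not change, while a poor action $a\in S^i$ has

$$Q(a)\le M_a+\gamma<v^i-2\gamma\le Q(a^i)-\gamma.$$

So $\beta$ gives the poor actions of each population probability at most $\gamma$. The first phases take total time $o(1)$, and the conclusion follows from (2). ∎

Finally we compare the difficulty of entering a set with that of leaving it. This is a version of the radius–coradius argument of Ellison (2000), and the logarithmic schedule is borrowed from simulated annealing (Hajek, 1988).

**Lemma 3** *Suppose there are $\theta,T,T'>0$ such that, sufficiently far into the two-timescales limit,*

*(i) from every state in $Z$, $\ \mathbb P(\pi_{n(T')}\in\mathcal U)\ge e^{-\theta/(2\mu)}$;*

*(ii) from every state in $Z$ with $\pi_0\in\mathcal U$, the probability that $\pi_n\notin\mathcal U$ for some $n(T)\le n\le n(3T)$ is at most $e^{-2\theta/\mu}$.*

*Then the algorithm selects $\mathcal U$.*

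**Proof** Call step $n$ a failure if the state is in $Z$, $\pi_n\in\mathcal U$, and the event in (ii) occurs for the stretch starting at $n$. Suppose that the process, having entered $Z$, visits $\mathcal U$. Restart it each time a further time $T$ has elapsed. We see that it lies in $\mathcal U$ at every step at least time $T$ after the visit, unless a failure has intervened.

In case (a), let $J=\lceil e^{3\theta/(4\mu)}\rceil$. Consider $J$ consecutive stretches of $n(T')$ steps, ending $n(T)$ steps before step $n$. The probability that they start outside $Z$ tends to zero as $n\to\infty$. If they start in $Z$, then $\pi_n\notin\mathcal U$ requires either a failure or that none of the stretches ends in $\mathcal U$. This has probability at most

$$\{Jn(T')+n(T)\}e^{-2\theta/\mu}+(1-e^{-\theta/(2\mu)})^J,$$

which is less than $e^{-\theta/\mu}$ for small $\mu$.

In case (b), a failure at a large step $n$ has probability at most $n^{-2}$, so almost surely there are finitely many. A stretch of time $T'$ starting in $Z$ at step $n$ has $O(\log n)$ steps, and ends in $\mathcal U$ with conditional probability at least $n^{-1/2}$. These bounds have infinite sum over consecutive stretches. By the conditional Borel–Cantelli lemma, $\mathcal U$ is visited after the last failure. ∎

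## 3 Optimistic response dynamics

Fix a finite *base game* of the form described in Section 1.1, with strategy sets $X^i$ and rewards $\bar u_s$. Write $p$ for its population states, $\bar r_x(p)$ for its expected rewards, and $\bar M_x$ for its largest rewards.

A *$(K,\gamma)$-enlargement* of the base game is a game in which each action $a\in S^i$ is a variant of a strategy $[a]\in X^i$, each strategy has at least $K$ variants, and

$$|u_s(\omega)-\bar u_s([\omega_1],\dots,[\omega_k])|\le\gamma\quad\text{for all } s,\omega.$$

We write $p_n$ for the distribution of strategies induced by $\pi_n$. The simplest enlargement has $K$ exact copies of each strategy. Under Boltzmann choice, this leaves the smooth best response dynamics of $p$ unchanged.

A strategy is an *optimistic response* if its best possible reward is at least the expected reward of every strategy in use:

$$G^i(p)=\{x\in X^i:\ \bar M_x\ge\bar r_y(p)\text{ for all }y\in X^i\text{ with }p(y)>0\}.$$

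The optimistic response dynamics are

$$\dot p^i\in\Delta(G^i(p))-p^i,\qquad i=1,\dots,N,\tag{5}$$

where $\Delta(G)$ is the set of distributions on $G$. A solution is an absolutely continuous path satisfying (5) almost everywhere. A *trap* is a nonempty relatively open set $U$ of states such that, for some $T$, every solution starting in the closure $\overline U$ lies in $U$ at all times $t\ge T$. The whole state space is a trap. Let $\mathcal R$ be the intersection of the closures of all traps.

Call $x\in X^i$ *maximax* if it maximises $\bar M_x$ over $X^i$, and let $\Delta^*$ be the set of states using only maximax strategies. These strategies are always optimistic responses. So for $p^*\in\Delta^*$ and any $p$, the path $p^*+e^{-t}(p-p^*)$ solves (5). Taking $p$ in a trap $U$ shows that $p^*\in\overline U$, and then taking $p=p^*$ shows that $p^*\in U$.

Thus every trap contains $\Delta^*$, and finite intersections of traps are traps. By compactness, every neighbourhood of $\mathcal R$ contains a trap.

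**Theorem 4** *For any finite base game and any neighbourhood $\mathcal N$ of $\mathcal R$ there are $K$ and $\gamma>0$ with the following property. In every $(K,\gamma)$-enlargement, with any $\gamma$-accurate choice function, the algorithm selects the set of states whose distribution of strategies lies in $\mathcal N$. The constant $\theta$ depends only on the base game and $\mathcal N$.*

**Proof** Choose a trap $U\subset\mathcal N$, with associated time $T>0$. We claim that there is a $\delta>0$ such that, in any enlargement with $\gamma\le\delta$, every sample path in $Z$ satisfying

$$p_0\in U,\qquad \mu_n\le\delta,\qquad \int_0^{3T}\mathcal E\le\delta$$

has $p_n\in U$ for $n(T)\le n\le n(3T)$.

We use a compactness argument of the kind given by Benaïm *et al.* (2005). If the claim is false, take counterexamples with $\delta\to0$. Interpolate $p_n$ linearly between the times $t_n$. On $[t_n,t_{n+1})$ let $b(t)$ be the distribution of strategies induced by $\beta(Q_n)$. Along a subsequence the interpolations converge uniformly on $[0,3T]$, and the functions $b$ converge weakly in $L^2$. The limits satisfy $\dot p=b-p$ and $p(0)\in\overline U$, while $p(t^*)\notin U$ for some $t^*\in[T,3T]$.

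Suppose that $x\in X^i\setminus G^i(p(t))$. Then there are $y\in X^i$, $\varepsilon>0$ and an interval around $t$ on which, far enough along the subsequence,

$$p_n(y)\ge\varepsilon,\qquad \bar r_y(p_n)\ge\bar M_x+2\varepsilon.$$

At a step in this interval with $\mathcal E_n<\varepsilon^3$, some variant $a$ of $y$ has $|e_n(a)|<\varepsilon$, and hence $Q_n(a)>\bar M_x+\varepsilon-\gamma$. Every variant of $x$ has value at most $\bar M_x+2\gamma$. Once $4\gamma\le\varepsilon$, the variants of $x$ are therefore chosen with total probability at most $\gamma$. The remaining steps take time at most $\delta/\varepsilon^3$.

So the limit $b$ gives no mass to $x$ almost everywhere on the interval. Countably many such intervals cover the times at which $x\notin G^i(p(t))$, and hence the limit path solves (5). It can be continued beyond $3T$ by moving towards $\Delta^*$. This contradicts the definition of a trap and proves the claim.

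Let $\theta=\delta^2/(13k^2T)$. By the claim and (4), condition (ii) of Lemma 3 holds for $\mathcal U=\{\pi:p\in U\}$, whatever the number of variants.

For condition (i), let $B^i$ consist of the variants of one maximax strategy, and let $v^i=\max_{x\in X^i}\bar M_x-\gamma$. Given $a^1,\dots,a^N$ and $j$, take a base match in which $[a^j]$ earns its largest reward. Put $a^j$ in the relevant seat, and fill the other seats with variants different from $a^1,\dots,a^N$. This verifies the hypothesis of Lemma 2.

For small $\gamma$, all variants of strategies which are not maximax are poor. Since $U$ is a neighbourhood of $\Delta^*$, we can fix $T'$ and reduce $\gamma$ so that the conclusion of Lemma 2 at time $T'$ implies $p_{n(T')}\in U$. Condition (i) then holds for any $K>\max(6,12kT'/\theta)$. ∎

In general $\mathcal R$ may be large, but it reduces to a point in several classes of games. Call a profile $x^*=(x^*_1,\dots,x^*_N)$ a *dominant outcome* if the reward of each population $i$ at $x^*$ exceeds $\bar M_x$ for all $x\in X^i\setminus\{x_i^*\}$. Each of the following classes has one.

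**Common interest games** A single match gives every seat a strictly higher reward than any other match does.

**Coordination games** These are single population games with a payoff matrix satisfying $A_{bb}>A_{ab}$ for $a\ne b$, and we suppose that the largest diagonal entry is unique. That entry exceeds all others, so the payoff dominant equilibrium is a dominant outcome.

**Partnership games** Here $N=k$ and all players receive the same reward, which we suppose has a unique maximiser.

**Games with positive spillovers** Strategies are ordered, rewards are nondecreasing in the strategies of others, and the highest profile is a strict equilibrium. Minimum effort games are examples. Any other strategy does best against the highest profile, and even there it earns less than the equilibrium reward.

**Theorem 5** *Suppose that the base game has a dominant outcome $x^*$, and let $\eta>0$. There are $K$ and $\gamma>0$ such that, in every $(K,\gamma)$-enlargement and with any $\gamma$-accurate choice function, the algorithm selects the set of states with $p(x^*_i)>1-\eta$ for all $i$.*

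**Proof** By continuity $G^i(p)=\{x_i^*\}$ for all $p$ near $x^*$, so solutions of (5) starting there move straight towards $x^*$. For small $\eta$ the set $\{p:p(x^*_i)>1-\eta\text{ for all }i\}$ is therefore a trap. Hence $\mathcal R=\{x^*\}$, and Theorem 4 applies. ∎

## 4 Finely spaced actions

Now let each population have strategy set $[0,1]^d$, and let the rewards $u_s$ be continuous. The actions are the $K=(m+1)^d$ points of the grid $\{0,1/m,\dots,1\}^d$.

The previous argument no longer suffices. Actions near the optimum can be overvalued in turn, so leaving the optimum may also become cheap as the grid is refined. We show that it remains dearer than arriving, because an escape must begin with actions from a very small part of the grid.

In the next definition, $\pi$ and $b$ consist of a probability measure on the cube for each population. For a function $\Phi$ of the match, $\Phi(\pi)$ is its expectation, and $\Phi(b,\pi_{-s})$ is its expectation when seat $s$ is filled according to $b$ instead. The *regret* of $b$ against $\pi$ is

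$$g(b,\pi)=\sum_i\Big\{\max_{z\in[0,1]^d}r^i_z(\pi)-\int r^i_z(\pi)\,b^i(dz)\Big\},$$

where $r^i_z$ is the expected reward to strategy $z$ in population $i$.

**Definition** Let $x^*$ be a match in which seats from the same population use the same strategy. It is a *regular optimum* if there are $\alpha>0$, $C\ge1$ and a continuous function $\Phi$ such that, with $h(x)=\sum_s|x_s-x_s^*|^\alpha$,

(R1) $\Phi(x)$ and each $u_s(x^*)-u_s(x)$ lie between $h(x)/C$ and $Ch(x)$;

(R2) for all $b$, and all $\pi$ with $\Phi(\pi)\le1/C$,

$$\sum_s\{\Phi(b,\pi_{-s})-\Phi(\pi)\}\le-\Phi(\pi)/C+Cg(b,\pi).$$

Condition (R1) says that $x^*$ is best for all, and (R2) that it is locally stable under best responses. Proposition 7 gives two classes of games in which both hold.

**Theorem 6** *Let $x^*$ be a regular optimum, and let $\eta>0$. There is a $\gamma>0$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $m$. If $\beta$ is $\gamma$-accurate and $\beta(Q)(a)\ge\varepsilon/K$ for all $Q$ and $a$, then the algorithm selects $\{\pi:h(\pi)\le\eta\}$.*

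For example, $\beta$ may choose uniformly with probability $\varepsilon\le\gamma/2$, and otherwise use Boltzmann choice at a low temperature.

**Proof** Numbered constants are positive and depend only on the continuous game. We choose a small $w>0$, then $\gamma$ sufficiently small given $w$, and finally $m$ large given $w$, $\gamma$ and $\varepsilon$. Write $x_i^*$ and $u_i^*$ for the strategy and reward of population $i$ at $x^*$. Put

$$C_1=3C^3,\quad C_2=kCC_1,\quad \kappa=\frac1{8kC^2},\quad \zeta=\frac{\kappa w}{8k},\quad T=2C.$$

Let $V$ consist of the actions $a\in S^i$, for all $i$, with $|a-x_i^*|^\alpha\le C_1w$. Then $|V|\le C_3w^{d/\alpha}K$ for large $m$. A match using only actions in $V$ pays population $i$ at least $u_i^*-C_2w$. We apply Lemma 3 to

$$\mathcal U=\{\pi:\ \Phi(\pi)\le w,\ \ \pi(S^i\setminus V)\le\zeta\text{ for all }i\},$$

on which $h(\pi)\le Cw\le\eta$ for small $w$.

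Write $\Phi_n=\Phi(\pi_n)$ and $g_n=g(\beta(Q_n),\pi_n)$. By (2) and (R2),

$$\Phi_{n+1}\le(1-\mu_n/C)\Phi_n+\mu_n\{Cg_n+o(1)\}\qquad\text{whenever }\Phi_n\le1/C.\tag{6}$$

In the first three steps below we suppose that $\pi_0\in\mathcal U$. Let $\nu$ be the first step at which $\Phi_n>2w$ or some $\pi_n(S^i\setminus V)>2\zeta$, or $n(3T)$ if that is earlier. Define

$$H_n=\{a\in V:e_n(a)\ge\kappa w\},\qquad F=\sum_{n<\nu}\mu_n\beta(Q_n)(H_n),\qquad W=\sum_{n<\nu}\mu_n\pi_n(H_n).$$

Thus $H_n$ is a set of overvalued actions, $F$ is the total flow into such actions, and $W$ measures their exposure to sampling.

*Step 1: escape requires a flow into overvalued actions.* Let $r_n^i=\max_zr^i_z(\pi_n)$. By uniform continuity there is a $q>0$, depending only on the game and $\gamma$, such that for large $m$ at least $qK$ actions in $S^i$ have expected reward at least $r_n^i-\gamma$. In $Z$ these actions have mass at least $q\varepsilon/2$.

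Call step $n$ *ordinary* if $\mathcal E_n<q\varepsilon\gamma^2/2$. At an ordinary step one of these actions has error less than $\gamma$ in absolute value, so $\max_{S^i}Q_n\ge r_n^i-2\gamma$. Hence $\beta$ gives probability at least $1-\gamma$ to the actions $a\in S^i$ with

$$Q_n(a)\ge r_n^i-3\gamma.\tag{7}$$

For $n<\nu$, (R1) gives $r_n^i\ge u_i^*-2C^2w$. It also gives $Q_n(a)\le M_a+\gamma\le u_i^*-|a-x_i^*|^\alpha/C+\gamma$. If $4\gamma\le\kappa w$, it follows that every action satisfying (7) belongs to $V$.

Such an action has regret at most $3\gamma+\kappa w$ if it is outside $H_n$. In any case its regret is at most $C_2w+2k\zeta\le2C_2w$, since the other seats are filled from $V$ with probability at least $1-2k\zeta$. At ordinary steps before $\nu$ we therefore have

$$g_n\le2k\kappa w+2C_2w\,\beta(Q_n)(H_n),\qquad \beta(Q_n)(S^i\setminus V)\le\gamma.$$

At all other steps $g_n\le k$. Now suppose that

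$$\int_0^{3T}\mathcal E\le q\varepsilon\gamma^3/2\qquad\text{and}\qquad F\le\frac1{8CC_2}.\tag{8}$$

Then the steps which are not ordinary take time at most $\gamma$. Taking $2w\le1/C$, we deduce from (6) and (2) that, for $n\le\nu$,

$$\Phi_n\le e^{-t_n/C}w+\frac w4+\frac w4+kC\gamma+o(1),\qquad \pi_n(S^i\setminus V)\le e^{-t_n}\zeta+2\gamma.$$

For small $\gamma$ these bounds force $\nu=n(3T)$, and show that $\pi_n\in\mathcal U$ for $n(T)\le n\le n(3T)$. So the event in condition (ii) can occur only if (8) fails.

*Step 2: flow creates exposure.* Let $F_n(a)=\sum_{j<n}\mu_j\beta(Q_j)(a)\mathbf 1\{a\in H_j\}$. By (2), $\pi_n(a)\ge e^{-4T}F_n(a)$ for $n\le n(3T)$ and small $\mu$. Also $\mu_n\mathbf 1\{a\in H_n\}\ge F_{n+1}(a)-F_n(a)$. Therefore

$$W\ge e^{-4T}\sum_{a\in V}\sum_{n<\nu}F_n(a)\{F_{n+1}(a)-F_n(a)\}=\frac{e^{-4T}}2\sum_{a\in V}F_\nu(a)^2-o(1).$$

By the Cauchy–Schwarz inequality the last sum is at least $F^2/|V|$. So if the second inequality in (8) fails, then $W\ge c_1/|V|-o(1)$.

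*Step 3: exposure is improbable, at a rate independent of $w$.* Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to 0 up to $\kappa w/2$ and to 1 from $\kappa w$ onwards. Let $\sigma=\kappa/(kC_2^2)$. With $\omega$ the $n$th match, put

$$Y_{n,s}=\frac\sigma w\,\mathbf 1\{\omega_s\in V\}\,\psi(e_n(\omega_s))\{u_s(\omega)-Q_n(\omega_s)\},\qquad Y_n=\sum_sY_{n,s}.$$

By (3), $\sum_{n<\nu}Y_n=o(1/\mu)$.

Let $n<\nu$. Condition on the history and on $\omega_s=a$, where $a\in V\cap S^i$ has $\psi_a=\psi(e_n(a))>0$. The truncated reward $\max\{u_s(\omega),u_i^*-C_2w\}$ is at least $u_s(\omega)$, and lies in an interval of length $C_2w$. Its mean is at most

$$r_a(\pi_n)+2k\zeta\le Q_n(a)-\kappa w/4.$$

Hoeffding's lemma states that $\mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2L^2/8}$ when $X$ lies in an interval of length $L$. It bounds the conditional expectation of $e^{kY_{n,s}}$ by

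$$\exp\{-k\sigma\kappa\psi_a/4+k^2\sigma^2\psi_a^2C_2^2/8\}\le\exp\{-k\sigma\kappa\psi_a/8\}.$$

For all other values of $\omega_s$ we have $Y_{n,s}=0$. Since $\psi_a=1$ on $H_n$, and $e^{Y_n}\le k^{-1}\sum_se^{kY_{n,s}}$ by convexity, we obtain $\mathbb E_ne^{Y_n}\le1-c_2\pi_n(H_n)$. Hence

$$\mathbb E\exp\sum_{n<\nu}\{Y_n+c_2\pi_n(H_n)\}\le1,$$

and Markov's inequality gives $\mathbb P(W\ge x)\le\exp\{-(c_2x-o(1))/\mu\}$.

Together with Step 2, this bounds the probability that the second inequality in (8) fails. For the first inequality, (4) gives an exponent which does not depend on $m$. So for large $m$,

$$\mathbb P\{(8)\text{ fails}\}\le\exp\Big\{-\frac1\mu\Big(\frac{c_3}{w^{d/\alpha}K}-o(1)\Big)\Big\}.\tag{9}$$

*Step 4: arrival.* Start anywhere in $Z$. For $\rho>0$ let

$$B^i=\{a\in S^i:|a-x_i^*|^\alpha\le\rho\},\qquad v^i=u_i^*-kC\rho.$$

The hypothesis of Lemma 2 holds with the match $(a^{i(1)},\dots,a^{i(k)})$. By (R1), an action which is not poor has $|a-x_i^*|^\alpha\le C(kC\rho+3\gamma)$. We can therefore fix $\rho$ and $T_0$, depending only on the game, so that for small $\gamma$ the conclusion of Lemma 2 implies $\Phi_{n(T_0)}\le1/(2C)$. As $|B^i|\ge c_4K$ for large $m$, this event has probability at least $\exp\{-(C_4/K+o(1))/\mu\}$.

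Let the process run for a further time $T_1$. By Lemma 1, with probability $1-o(1)$ all errors are at most $\gamma$ in absolute value, except during a total time $\gamma$. When they are, $g_n\le5k\gamma$. So by (6), $\Phi_n$ stays below $1/C$ and ends below

$$e^{-T_1/C}+6kC^2\gamma+o(1).$$

For large $T_1$ and small $\gamma$ this is less than $\zeta w$. Markov's inequality then gives $\pi(S^i\setminus V)\le C\zeta w/(C_1w)\le\zeta$, so the state is in $\mathcal U$.

Thus condition (i) of Lemma 3 holds with $T'=T_0+T_1$ and $\theta=4C_4/K$. By (9), condition (ii) holds provided that $w$ was chosen with $c_3w^{-d/\alpha}>8C_4$. ∎

**Proposition 7** *The match $x^*$ is a regular optimum in each of the following cases.*

*(1) All seats receive the same continuous reward $u$, whose unique maximiser $x^*$ is interior, and $u$ is twice continuously differentiable near $x^*$ with negative definite Hessian there.*

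*(2) Each $u_s$ is continuously differentiable, has its unique maximum at $x^*=(1,\dots,1)$, and has all its partial derivatives positive there.*

**Proof** (1) Take $\alpha=2$ and $\Phi=u(x^*)-u$. Condition (R1) follows from Taylor's theorem and compactness. The left side of (R2) is at most

$$kg(b,\pi)-\sum_s\{\max_zr^{i(s)}_z(\pi)-u(\pi)\}.$$

Let $f_s(z)=x_s^*+(1-t)(z-x_s^*)$ if $|z-x_s^*|\le\rho_1$, and $f_s(z)=x_s^*$ otherwise. Since seats are filled independently, the sum above is at least the expectation of

$$\Gamma(x)=\sum_s\{\Phi(x)-\Phi(f_s(x_s),x_{-s})\}.$$

Suppose first that every seat is within $\rho_1$ of its optimal strategy. For small $\rho_1$ and $t$ there is a $c>0$ such that

$$\Gamma(x)\ge t\nabla\Phi(x)\cdot(x-x^*)-O(t^2|x-x^*|^2)\ge c\,\Phi(x).$$

Suppose next that one seat is further than $\rho_1$ and all the others are within $\rho_2\le\rho_1$. Then $\Phi(x)$ is bounded away from zero, and $\Gamma(x)-\Phi(x)\to0$ uniformly as $\rho_2\to0$. So $\Gamma(x)\ge\Phi(x)/2$ for small $\rho_2$.

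In every remaining case two seats are further than $\rho_2$. By Markov's inequality and independence, this has probability $O(\Phi(\pi)^2)$. Hence $\Gamma(\pi)\ge\min(c,1/2)\Phi(\pi)-O(\Phi(\pi)^2)$, which gives (R2) for large $C$.

(2) Take $\alpha=1$ and $\Phi=h$. Condition (R1) holds near $x^*$ by the assumption on derivatives, and elsewhere by compactness. Let $\varphi_s(x_{-s})$ be the largest norm, over $z$, of the difference between the gradients of $u_s(\cdot,x_{-s})$ and $u_s(\cdot,x_{-s}^*)$ at $z$. Then

$$u_s(x_s^*,x_{-s})-u_s(z,x_{-s})\ge\{1/C-\varphi_s(x_{-s})\}\,|z-x_s^*|.$$

The function $\varphi_s$ is continuous and vanishes at $x^*_{-s}$, so its expectation is at most $1/(2C)$ when $h(\pi)$ is small. Each strategy $z$ then has regret at least $|z-x_s^*|/(2C)$. The left side of (R2) is therefore at most $2kCg(b,\pi)-h(\pi)$, and we finish by enlarging $C$. ∎

In particular, independent learners who see only their own rewards settle near the global maximum of any game in case (1), under the conditions of Theorem 6. This holds however many local maxima there are, and however narrow the global one is.

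## 5 An example

Consider a single population in which investing $x\in[0,1]$ against an opponent who invests $y$ earns

$$u(x,y)=(1-x)c+xy,\qquad \tfrac12<c<1.$$

With investments restricted to $\{0,1\}$ this is a Stag Hunt game, in which full investment is efficient but zero investment is risk dominant. Theorem 5 applies if both levels have sufficiently many copies. By Proposition 7(2), Theorem 6 applies on a fine grid. Under the conditions of either theorem, the algorithm selects states with mean investment close to 1, for every $c<1$.

Under stochastic fictitious play, the belief matters only through its mean investment $z_n$. Two players independently apply $\beta$ to the expected rewards against this belief. If they invest $x_n$ and $x_n'$, then

$$z_{n+1}=z_n+\mu_n\{(x_n+x_n')/2-z_n\}.$$

**Proposition 8** *Let the actions be a uniform grid, or equally many copies of 0 and 1. Let $\beta$ be Boltzmann choice, possibly mixed with uniform choice. If $z_0\le1/2$, then stochastic fictitious play has $\mathbb Ez_n\le1/2$ for all $n$, whatever the $\mu_n\in(0,1)$.*

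**Proof** Each investment has law $P_{z_n-c}$, where $P_t$ has weights proportional to $e^{tx/\tau}$, possibly mixed with the uniform law. The family $P_t$ is stochastically increasing in $t$, and the map $x\mapsto1-x$ sends $P_t$ to $P_{-t}$. So $1-z_n$ is a process of the same form, with $c$ replaced by $1-c<c$ and with initial value $1-z_0\ge z_0$. A monotone coupling gives $\mathbb Ez_n\le\mathbb E(1-z_n)$. ∎

The two processes thus have the same mean dynamics but different long-run behaviour. Our last result shows that some assumption on the supply of actions is needed.

**Proposition 9** *Suppose that the only actions are 0 and 1, that $c$ is sufficiently close to 1, and that $\beta$ is $\gamma$-accurate with $\gamma=(1-c)/8$. Then the algorithm selects $\{\pi:\pi(1)\le1/4\}$.*

**Proof** Take $c\ge7/8$ and write $y_n=\pi_n(1)$, so that $r_1=y_n$ and $r_0=c$.

Suppose that $y_0\le1/4$ and $\int_0^6\mathcal E\le2^{-13}$. The steps with $\mathcal E_n\ge2^{-9}$ take time at most $1/16$, and so raise $y$ by at most $1/16$ in total. At any other step with $1/8\le y_n\le1/2$, both errors are less than $1/8$ in absolute value. Then $\beta(Q_n)(1)\le\gamma$, and $y$ falls at rate at least $1/16$. In particular $y$ stays below $1/2$.

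Now let $n(2)\le n\le n(6)$. If $y$ has been below $1/8$, then $y_n\le3/16+o(1)$. If not, then $y_n\le5/16-(31/16)/16<1/4$. By (4), condition (ii) of Lemma 3 holds with $T=2$ and a $\theta$ independent of $c$.

For condition (i), first prescribe $o(1/\mu)$ matches between actions 0 and 1, so that $Q(1)\le1/4$ and $Q(0)\ge3/4$. Then prescribe matches $(0,0)$ for time $T_0=4(1-c)$. After $j$ of these, action 0 has mass at least $\max(\ell/2,j\mu/2)$. The prescribed sequence therefore has probability at least

$$\exp\{-(2T_0\log(2e/T_0)+o(1))/\mu\},$$

and it ends with $y\le1-T_0/2=c-8\gamma$.

Whenever $y\le c-4\gamma$ and both errors are at most $\gamma$ in absolute value, we have $\beta(Q)(1)\le\gamma$. By Lemma 1, with probability $1-o(1)$ we then have $y\le(c-8\gamma)e^{-t}+2\gamma$ over a further time 2, where $t$ is the time elapsed. This bound ends below $1/4$. Since $T_0\log(2e/T_0)\to0$ as $c\to1$, condition (i) holds for $c$ near 1. ∎

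## 6 Conclusion

Separating the timescales makes reinforcement learners behave, on average, like players who know the game. We have shown that it also biases their rare fluctuations towards optimism. With nearly greedy choice, this bias selects the efficient outcome of a finite common interest game once its strategies have enough variants. With some uniform exploration in addition, it selects a regular common optimum on any sufficiently fine grid.

These are statements about the very long run. Our bounds on the waiting time are exponential in $1/\mu$, although the leading coefficient is inversely proportional to the number of variants or grid points. The number of actions required and the constant $\theta$ depend on the game. When $\mathcal R$ contains several equilibria, we have not determined which of them prevails.
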